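# A sharp threshold for belief propagation and hardness in ranking on balanced treelike graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every player has won as many games as they have lost, a ranking must be inferred from who beat whom. We ask at what noise levels belief propagation can be trusted on all such data. For the step-function model of Cantwell and Moore at inverse temperature $\beta$, with at most $\Delta$ games per player ($\Delta\ge4$ even), the threshold is exactly $\beta_c=2\pi/\sqrt{\Delta(\Delta-2)}$. For $\beta\le\beta_c$, belief propagation converges from every initial condition, and its free energy per player becomes exact as the girth grows. For $\beta>\beta_c$ it can have a continuum of fixed points. Moreover, unless RP = NP, no polynomial-time algorithm then approximates the log-likelihood per player to within a certain constant, however large the girth.

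---

Counting wins is the simplest way to rank a league, and it fails completely when every record is even. The games may still have plenty of structure. For instance, the players may form three groups that beat each other like rock, paper, and scissors. Several very different rankings then explain the results equally well, and an algorithm that passes local messages has to choose among them.

Cantwell and Moore [1] treat ranking as a spin system. The data form a directed graph $G$ with $n$ nodes and $m$ edges, where an edge $(i,j)$ means that $i$ beat $j$. Each player has a position $x_i\in[0,1]$ with a uniform prior, and each game is an upset with probability $1/(1+e^\beta)$. The posterior is the Gibbs distribution with

$$H(\mathbf x)=\sum_{(i,j)\in G}\Theta(x_i-x_j),\qquad Z=\int_{[0,1]^n}e^{-\beta H(\mathbf x)}\,d\mathbf x, \tag{1}$$

where $\Theta$ is the step function. The likelihood of the results is $Z/(1+e^{-\beta})^m$. They estimate it by belief propagation (BP), and use the estimate to fit $\beta$ and compare models. The usual justification for BP is that the graph is sparse and has few short cycles. For which $\beta$ is that enough? When it is not, could another algorithm do better?

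We answer both questions for even records. Fix an even $\Delta\ge4$. Call $G$ *admissible* if it is balanced, meaning that each player has as many wins as losses, and nobody plays more than $\Delta$ games. Cycles and girth ignore the directions of edges. Put

$$z=\frac{1-e^{-\beta}}{\beta},\qquad \beta_c=\frac{2\pi}{\sqrt{\Delta(\Delta-2)}}. \tag{2}$$

We prove four statements, in which the constants may depend on $\beta$ and $\Delta$.

(i) *If $\beta\le\beta_c$, then BP with parallel updates converges to a unique fixed point on every admissible graph, from any initial messages. The convergence is uniform over graphs, and exponential if $\beta<\beta_c$. The resulting Bethe estimate of $Z$ is $z^m$.*

(ii) *If $\beta\le\beta_c$, every admissible graph of girth at least $\gamma$ has $|\ln Z-m\ln z|\le\varepsilon_\gamma n$, where $\varepsilon_\gamma\to0$ as $\gamma\to\infty$.*

(iii) *If $\beta>\beta_c$, there are admissible graphs of arbitrarily large girth on which BP has a continuum of fixed points. For some $c>0$ there are also admissible graphs of arbitrarily large girth with $\ln Z\ge m\ln z+cn$.*

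(iv) *If $\beta>\beta_c$, there is an $\varepsilon>0$ such that the following holds for every $\gamma$. Unless RP = NP, no polynomial-time algorithm, even a randomized one, approximates $\ln Z$ to within $\varepsilon n$ on admissible graphs of girth at least $\gamma$.*

Thus the problem becomes hard when the games are too reliable. With twelve games per player, this happens once the upset probability falls below about 36%.

The best general convergence criteria that we know [2,3] bound the cross ratios of the edge weights. Here these are at most $e^\beta$, which gives the condition $(\Delta-1)\tanh(\beta/4)<1$. For large $\Delta$ this falls short of $\beta_c$ by a factor $\pi/2$. On the hardness side, finding a ground state is NP-hard [4], even for balanced graphs [5], but this does not locate a transition at positive temperature.

Our results follow the pattern found for the hard-core model and other antiferromagnets, where uniqueness on the tree marks the onset of hardness [6–9]. From that work we borrow the idea of using ordered random graphs as gadgets. Those gadgets have finitely many phases, while ours break a continuous symmetry. For rotor models, linear stability determines robust phase transitions on trees [10], and the ferromagnetic XY model can be sampled up to that threshold [11]. Our interaction is discontinuous and has no reflection symmetry, so those results do not apply to it.

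We start by exposing the symmetry. In a balanced graph every cut is crossed equally often in both directions, a fact used to bound feedback arc sets in Ref. [12]. Moving the top player to the bottom therefore leaves the number of upsets unchanged. In continuous variables, $\Theta(x-y)=\{y-x\}-(y-x)$ almost everywhere, where $\{\cdot\}$ is the fractional part. The linear terms cancel when summed over a balanced graph. Hence

$$Z=z^mY,\qquad Y=\int\prod_{(i,j)\in G}\psi(x_j-x_i)\,d\mathbf x,\qquad \psi(u)=\frac{e^{-\beta\{u\}}}{z}. \tag{3}$$

We may now regard the spins as points on the circle $\mathbb R/\mathbb Z$, and the Gibbs distribution is invariant under rotations. The function $\psi$ is a probability density with

$$\lambda_k=\int_0^1\psi(u)e^{2\pi iku}\,du=\frac{\beta}{\beta-2\pi ik}.$$

Write $\lambda=\lambda_1$. The condition $\beta\le\beta_c$ is the same as $(\Delta-1)|\lambda|\le1$.

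With $\tilde\psi(u)=\psi(-u)$, the BP equations for Eq. (3) are

$$f_{j\to i}\propto\prod_{k\in\partial j\setminus i}g_{k\to j},\qquad g_{k\to j}=\begin{cases}\psi*f_{k\to j}&\text{if $k$ beat $j$,}\\ \tilde\psi*f_{k\to j}&\text{if $j$ beat $k$.}\end{cases} \tag{4}$$

Each $f$ is normalized to integrate to 1, and parallel edges carry separate messages. This is the same iteration as BP for Eq. (1), whose message from $j$ to $i$ is proportional to $e^{\beta x}f_{j\to i}(x)$ if $j$ won and to $e^{-\beta x}f_{j\to i}(x)$ if $j$ lost. There is always a *flat* fixed point $f=g=1$, and its Bethe estimate is $Y=1$.

Linear stability of the flat point says little about messages far from it. To control those, we define the roughness of a positive Lipschitz function on the circle by

$$R(f)=\Big(\int_0^1(f'/f)^2\,dx\Big)^{1/2}.$$

Roughness ignores normalization, bounds the oscillation of $\ln f$, and satisfies $R(f_1f_2)\le R(f_1)+R(f_2)$. Our main tool is the inequality

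$$R(\psi*f)\le|\lambda|\,R(f), \tag{5}$$

which says that the linear contraction rate holds for all messages. By reflection, the same bound holds for $\tilde\psi$.

To prove it, let $g=\psi*f$. Comparing Fourier coefficients gives $g+g'/\beta=f$. The ratio $\rho=f/g$ therefore satisfies

$$\frac{g'}g=\beta(\rho-1),\qquad \frac{f'}f=\frac{\rho'}\rho+\beta(\rho-1). \tag{6}$$

The first identity shows that $\int\rho=1$. The two terms in the second are orthogonal, since their product is a total derivative. Thus

$$R(g)^2=\beta^2\int(\rho-1)^2,\qquad R(f)^2=R(\rho)^2+R(g)^2.$$

Since $|\lambda|^{-2}=1+4\pi^2/\beta^2$, it remains to show that

$$R(\rho)^2\ge4\pi^2\int(\rho-1)^2. \tag{7}$$

After a change of variables this is an inequality of Exner, Harrell, and Loss [13]. It has a short proof in terms of a ring carrying half a flux quantum; compare Ref. [14]. Let $s=\int_0^x\rho$, and regard $\Psi=\sqrt\rho\,e^{i\pi x}$ as a function of $s$. Since $\Psi(s+1)=-\Psi(s)$, its frequencies are odd multiples of $\pi$. Hence

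$$\frac{R(\rho)^2}4+\pi^2=\int_0^1\Big|\frac{d\Psi}{ds}\Big|^2ds\ \ge\ \pi^2\int_0^1|\Psi|^2ds=\pi^2\int_0^1\rho^2\,dx,$$

which is Eq. (7). Equality forces $\Psi$ to be a combination of $e^{\pm i\pi s}$, so that it traces an ellipse centered at the origin. By the polar equation of an ellipse, equality in Eq. (5) for a nonconstant $f$ requires

$$\rho(x)=\frac1{a-b\cos2\pi(x-x_0)},\qquad a>b>0. \tag{8}$$

We can now prove (i). Let $\mathcal M_0$ be the set of all probability measures on the circle. Let $\mathcal M_{t+1}$ consist of the normalized products of at most $\Delta-1$ functions $\psi*f$ or $\tilde\psi*f$ with $f\in\mathcal M_t$. These sets decrease with $t$, and $\mathcal M_t$ contains every message that can appear after $t$ sweeps.

The densities in $\mathcal M_1$ are bounded above and below by positive constants. Each further sweep gains a derivative, because $g'=\pm\beta(f-g)$. Thus $R$ is bounded on $\mathcal M_2$, and $\mathcal M_3$ is precompact in $C^1$, uniformly for bounded $\beta$. Writing $R_t$ for the supremum of $R$ on $\mathcal M_t$, Eq. (5) gives

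$$R_{t+1}\le(\Delta-1)|\lambda|\,R_t\qquad(t\ge2). \tag{9}$$

This proves (i) for $\beta<\beta_c$.

At $\beta=\beta_c$, suppose that $R_t$ decreases to a limit $R_\infty>0$. Choose messages in $\mathcal M_t$ whose roughness tends to $R_\infty$. Along a subsequence, pass to $C^1$ limits of these messages, their inputs, and the inputs of those inputs. All the limits have roughness at most $R_\infty$. Since $(\Delta-1)|\lambda|=1$, the inputs in both generations must have roughness exactly $R_\infty$ and give equality in Eq. (5). For an input $f$ in the first generation, Eq. (6) then expresses $f'/f$ in two ways:

$$\frac{\rho'}\rho\pm\beta(\rho-1)=\sum_k\pm\beta(\rho_k-1),$$

where $\rho$ and all the $\rho_k$ have the form (8). Continue this identity to complex $x$. A function of the form (8) has simple poles with purely imaginary residues, whereas $\rho'/\rho$ has residue $-1$ at each pole of $\rho$. This contradiction completes the proof of (i).

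For (ii), suppose the girth exceeds $2t+2$. Fix an edge $(i,j)$ and condition on the spins at distance $t$ from it. The enclosed graph is a tree, so the conditional density of $(x_i,x_j)$ is proportional to $f_1(x_i)\psi(x_j-x_i)f_2(x_j)$ with $f_1,f_2\in\mathcal M_t$. It follows that

$$\frac{d\ln Y}{d\beta}=\sum_{(i,j)\in G}\Big(\int_0^1u\,\psi(u)\,du-\big\langle\{x_j-x_i\}\big\rangle\Big)=O(mR_t),$$

where angle brackets denote the Gibbs average. Now integrate from $\beta=0$, where $Y=1$. By Eq. (9) and dominated convergence, $|\ln Y|/m$ tends to zero as $t\to\infty$, uniformly in $G$.

We turn now to $\beta>\beta_c$, where we need graphs that order. We obtain them as lifts. A random $N$-lift of a finite graph $G_0$ has $N$ copies of each node, with an independent uniform matching between the copies of the two ends of each edge. Give the edges of $G_0$ weights $K_e(x,y)$, and let $Y_N$ be the partition function of the lift. For consistent edge and node densities $\nu$, define

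$$\mathcal B(\nu)=\sum_e\int\nu_e\ln\frac{K_e}{\nu_e}+\sum_i(d_i-1)\int\nu_i\ln\nu_i,\qquad \Phi=\limsup_{N\to\infty}\frac{\ln\mathbb E\,Y_N}N,$$

where $d_i$ is the degree of $i$. We use the following fact. *If the weights are Riemann integrable and bounded above and below by positive constants, then*

$$\Phi\ge\mathcal B(\nu)\ \text{ for every bounded }\nu,\qquad \Phi=\mathcal B(\nu^*), \tag{10}$$

*where $\nu^*$ denotes the marginals of some BP fixed point on $G_0$.*

For finitely many spin values, Vontobel [15] proved that $\Phi=\max\mathcal B$. With positive weights, every maximizer comes from a BP fixed point [16]. To pass to continuous spins, replace each $K_e$ by its supremum $K_e^+$ or infimum $K_e^-$ on the cells of a grid. This gives $\Phi^-\le\Phi\le\Phi^+$. The maximizer $\nu^+$ for $K^+$ is a fixed point, so its messages and densities are bounded above and below independently of the grid. Therefore

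$$\Phi^+-\Phi^-\le\sum_e\int\nu_e^+\ln(K_e^+/K_e^-)\longrightarrow0$$

as the grid is refined. Using the cell averages of $\nu$ as trial densities proves the inequality in Eq. (10).

For the equality, take a subsequence of grids on which the messages $f$ converge weakly in $L^2$. The integral operators converge in Hilbert–Schmidt norm, so the messages $g$ converge strongly. Their normalized products $f$ then converge strongly too. The limit is a fixed point with $\mathcal B=\Phi$.

Now let $G_0$ be a directed cycle on $q$ nodes, with each edge repeated $\Delta/2$ times and given weight $\psi(y-x)$. Let $\zeta$ be a $q$th root of unity. On the edges from $j$ to $j+1$, try

$$\nu_e(x,y)=\psi(y-x)\Big[1+2\sigma\,\mathrm{Re}\big(\zeta^j(Ae^{2\pi ix}+Be^{2\pi iy})\big)\Big],$$

where $\sigma$ is small, $A+\lambda B=1$, and $\bar\lambda A+B=\zeta$. These densities are consistent, with $\nu_j(x)=1+2\sigma\,\mathrm{Re}(\zeta^je^{2\pi ix})$. To second order in $\sigma$, we have $\int\nu_j\ln\nu_j=\sigma^2$ and

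$$\int\nu_e\ln\frac{\nu_e}{\psi}=\sigma^2\big(|A|^2+|B|^2+2\,\mathrm{Re}(\bar AB\lambda)\big)=2\sigma^2\,\frac{1-\mathrm{Re}(\lambda\zeta)}{1-|\lambda|^2}.$$

Hence

$$\frac{\mathcal B(\nu)}q=\sigma^2\Big[\Delta-1-\Delta\,\frac{1-\mathrm{Re}(\lambda\zeta)}{1-|\lambda|^2}\Big]+O(\sigma^3). \tag{11}$$

Roots of unity are dense in the circle, so the bracket can be brought arbitrarily close to $\Delta-1-\Delta/(1+|\lambda|)$. This is positive exactly when $\beta>\beta_c$. For a suitable $q$ we thus have $\Phi>0$.

The fixed point in Eq. (10) is then not flat. Its rotations form a continuum of fixed points on $G_0$, and hence on every lift. Lifts of arbitrarily large girth exist, which proves the first half of (iii).

For the second half, and for later use, we need two remarks on short cycles. First, for fixed $\gamma$ and $h>0$, a random lift has more than $hN$ cycles shorter than $\gamma$ with probability $e^{-\Omega(N\log N)}$. Indeed, the degrees are bounded, so such a lift has $j$ disjoint short cycles with $j$ a small multiple of $N$. The expected number of such families is at most $C^j/j!$ for a constant $C$. Since $Y_N\le e^{O(N)}$, these lifts contribute negligibly to $\mathbb E\,Y_N$.

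Second, subdividing an edge into a directed path of $r$ edges preserves admissibility. It replaces $\psi$ by the convolution power $\psi^{*r}$, whose values lie in the range of $\psi$, so it changes $\ln Y$ by at most $\beta$. We can therefore destroy any short cycle at bounded cost.

By the first remark, there are arbitrarily large lifts with $o(N)$ cycles shorter than $\gamma$ and $\ln Y\ge N\Phi/2$. Destroying those cycles completes the proof of (iii).

To prove (iv), we turn an ordered graph into a single large XY spin. Long paths transmit mainly the first harmonic of a message, so the order must be visible in that harmonic. We claim that *for $\beta'>\beta_c$ sufficiently close to $\beta_c$, every nonflat fixed point on an admissible graph has a message with $\int f(x)e^{2\pi ix}dx\ne0$.*

Suppose not, and take counterexamples with $\beta'\downarrow\beta_c$. In each, the roughest message is a product of at most $\Delta-1$ factors. One of these, which after a reflection we may write as $g=\psi*f$, has

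$$R(g)\ge\frac{R(f)}{\Delta-1}>0.$$

Both $f$ and $g$ have vanishing first harmonic. Pass to a $C^1$ limit of $f$. If the limit is constant, then

$$\frac{R(g)}{R(f)}=(1+o(1))\frac{\|g'\|_2}{\|f'\|_2}\le|\lambda_2|+o(1).$$

This is impossible, since $|\lambda_2|<|\lambda|=1/(\Delta-1)$ at $\beta_c$. Otherwise the limit gives equality in Eq. (5), so Eq. (8) holds, say with $x_0=0$. Then $\rho$ is even, and on $(0,1/2)$ it is strictly decreasing with mean 1. By Eq. (6), $\ln[g(x)/g(0)]$ is odd and is positive on $(0,1/2)$. Thus $\int g(x)\sin2\pi x\,dx>0$, which is again a contradiction. The claim follows.

Any $\beta>\beta_c$ can simulate such a $\beta'<\beta$. Subdivide each edge independently into $r\ge1$ edges with probability $P_r=(\beta'/\beta)(1-\beta'/\beta)^{r-1}$. Summing a geometric series in each Fourier coefficient gives

$$\sum_{r\ge1}P_r\,\psi_\beta^{*r}=\psi_{\beta'}. \tag{12}$$

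Choose $G_0$ with $\Phi>0$ at $\beta'$, and let $\Gamma$ be a randomly subdivided random $N$-lift of it. By Eq. (12), $\Phi$ is also the growth rate of $\mathbb E\,Y(\Gamma)$ at $\beta$. From here on $\psi$ and $\lambda$ refer to $\beta$.

By the claim, the fixed point $\nu^*$ has an edge $e$ carrying a message $f_1$ with nonzero first harmonic. Say $f_1$ is sent by the tail of $e$, the other case being symmetric, and let $f_2$ be the opposite message. Fix a large $r$. On every copy of $e$ that is subdivided into exactly $r$ edges, call the node next to the tail a *port*. Each port has one win and one loss.

Let $Y_h(\Gamma)$ be the partition function with an extra weight $e^{h\cos2\pi x}$ at every port. After averaging over subdivisions, this changes only the weight $K_e$. Using $\nu^*$ as a trial density in Eq. (10), the growth rate of $\mathbb E\,Y_h$ is at least

$$\Phi+\frac{hP_r}{Z_e}\int\cos(2\pi u)\,(\psi*f_1)(u)\,\big(\tilde\psi^{*(r-1)}*f_2\big)(u)\,du+O(h^2),$$

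where $Z_e>0$ normalizes $\nu_e^*$. The last factor in the integrand tends uniformly to 1 as $r\to\infty$, and $\psi*f_1$ has nonzero first harmonic. For large $r$ we can therefore rotate the fixed point to make the integral positive. The growth rate is then at least $\Phi+3c_0h$ for some $c_0>0$ and all small $h$.

We may discard graphs with more than $hN$ cycles shorter than $1/h$. We may also discard those with more than $CN$ nodes, for a large $C$ independent of $h$. This is because the lengths have geometric tails, while $Y_h\le e^{O(N)}$ whatever the lengths are. Comparing $\mathbb E\,Y_h$ with $\mathbb E\,Y$, for arbitrarily large $N$ some remaining graph satisfies

$$\langle e^{hX}\rangle=\frac{Y_h}{Y}\ge e^{2c_0hN},\qquad X=\sum_{\text{ports }i}\cos2\pi x_i.$$

Since $X\le N$, the event $X\ge c_0N$ has Gibbs probability at least $e^{-hN}$. In particular, the number $p$ of ports lies between $c_0N$ and $N$.

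Letting $h\to0$ gives a sequence of gadgets $\Gamma$ with $p\to\infty$. They have $O(p)$ nodes and $o(p)$ cycles of any fixed length. Their magnetization

$$M=\frac1p\sum_{\text{ports }j}e^{2\pi ix_j}$$

satisfies $\Pr(|M|\ge c_0)\ge e^{-o(p)}$. The reduction will use just one gadget of constant size, so we need only that these gadgets exist.

Pass to a subsequence on which $p^{-1}\ln\Pr(|M|\ge u)$ converges in $[-\infty,0]$ for every rational $u$. Let $M_*\ge c_0$ be the supremum of those $u$ for which the limit is zero. By this definition and rotation invariance, for each $\eta>0$ there is a $c_\eta>0$ such that, for large $p$ and every angle $\theta$,

$$\Pr(|M|>M_*+\eta)\le e^{-c_\eta p},\qquad \Pr(|M-M_*e^{i\theta}|\le\eta)\ge e^{-o(p)}. \tag{13}$$

A gadget can thus point in any direction with amplitude $M_*$ at negligible cost, while larger amplitudes are expensive.

Next we need a hard problem about XY spins. For some $\delta>0$, it is NP-hard to distinguish 5-regular graphs that are 3-colorable from those in which every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic [17,18]. Given such a graph with $T$ edges, complete each edge to a triangle using a new vertex. Related reductions for vector spins appear in Refs. [19,20]. The result is a graph $F$ with $V=7T/5$ vertices and maximum degree 10. Define

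$$U=\max_{\boldsymbol\theta}\Big[-\sum_{uv\in F}\cos(\theta_u-\theta_v)\Big].$$

A triangle whose three unit vectors sum to $W$ contributes $(3-|W|^2)/2$. If the original graph is 3-colorable, then $U=3T/2$.

Otherwise, take any angles and color the vertices by cutting the circle into three equal arcs at a random offset. An original edge whose ends are at angular distance $\phi$ is monochromatic with probability $\max(0,1-3\phi/2\pi)$. For $\phi\le2\pi/3$, its triangle has $|W|\ge2\cos(\phi/2)-1\ge1-3\phi/2\pi$. The average of $|W|$ over triangles is therefore at least $\delta$, and

$$U\le\frac{3T}2-\frac{\delta^2T}2. \tag{14}$$

Finally we connect the gadgets. Take a copy of $\Gamma$ for each vertex of $F$, and put the ports of each copy in an independent random order. Let $w=\lfloor p/10\rfloor$, and assign successive blocks of $w$ ports to the incident edges of $F$. If the edge $uv$ receives ports $a_1,\dots,a_w$ from $u$ and $b_1,\dots,b_w$ from $v$, add the links

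$$a_1\to b_1\to a_2\to b_2\to\cdots\to b_w\to a_1,$$

each a new directed path of $\ell$ edges. Every port used gains one win and one loss. The resulting graph $G$ is admissible and has $n=O(\ell pV)$ nodes.

Put $\tau=|\lambda|^\ell$. As $\ell\to\infty$, the weight of a link satisfies

$$\ln\psi^{*\ell}(y-x)=2\,\mathrm{Re}\big(\lambda^\ell e^{2\pi i(x-y)}\big)+o(\tau)$$

uniformly in $x$ and $y$. Since $0<\arg\lambda<\pi/2$, there are arbitrarily large $\ell$ for which $J=-4\,\mathrm{Re}\,\lambda^\ell$ is at least $2\tau$. We use only such $\ell$.

Let $S$ be the sum of the logarithms of all link weights. Then $Y(G)=Y(\Gamma)^V\langle e^S\rangle_0$, where $\langle\cdot\rangle_0$ averages over independent gadgets. For fixed spins, averaging over the random orders gives

$$\mathbb E\,S=-Jw\sum_{uv\in F}\mathrm{Re}(M_u\overline{M_v})+o(\tau)\,pV. \tag{15}$$

Exchanging two ports in one order changes $S$ by $O(\tau)$. The Azuma–Hoeffding bound, applied while revealing the orders one entry at a time, gives

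$$\mathbb E\,e^{S-\mathbb ES}\le e^{O(\tau^2)pV}. \tag{16}$$

For an upper bound on $\mathbb E\ln\langle e^S\rangle_0$, move the expectation inside the logarithm and apply Eqs. (15) and (16). Then replace by zero every $M_u$ with $|M_u|>M_*+\eta$. Each replacement changes the exponent by at most $Jp$. If $J<c_\eta$, Eq. (13) shows that the replacements together cost a factor of at most $(1+e^{(J-c_\eta)p})^V\le2^V$. The remaining exponent is affine in each $M_u$, so it is maximized with all $|M_u|=M_*+\eta$. It is thus at most $Jw(M_*+\eta)^2U$.

For a lower bound, choose angles attaining $U$ and restrict each gadget to $|M_u-M_*e^{i\theta_u}|\le\eta$. By Eq. (13) this costs $o(p)V$ in the logarithm. Then apply Jensen's inequality to the restricted Gibbs average, and use Eq. (15).

Given $\eta$, we take first $\ell$ and then $p$ sufficiently large. The two bounds give

$$\mathbb E\ln Y(G)=V\ln Y(\Gamma)+Jw\big[M_*^2U+O(\eta)V\big], \tag{17}$$

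with an absolute implied constant. An exchange of ports also changes $\ln Y(G)$ by $O(\tau)$. Its fluctuations are therefore $O(\tau\sqrt{pV})$, which is negligible here.

It remains to enforce the girth. The gadgets contain $o(p)V$ cycles shorter than $\gamma$. For large $p$, any other short cycle alternates between $j$ segments inside gadgets and $j$ segments made of links, for some $1\le j<\gamma$. There are $O(Vp^{2j})$ ways to choose these segments, and their ends meet with probability $O(p^{-2j})$. The expected number of such cycles is thus $O(V)$. With probability at least $0.9$, we can therefore destroy all short cycles by subdivision while changing $\ln Y$ and $n$ by $o(p)V$.

Now choose $\eta$ much smaller than $M_*^2\delta^2$. Then choose $\ell$ as above, and let $\varepsilon$ be a small constant multiple of $\eta J/\ell$. None of these choices depends on $\gamma$. Given $\gamma$, fix one sufficiently large gadget. The numbers $\ln Y(\Gamma)$, $J$, $M_*$, and $\ln z$ are then constants, needed only to fixed precision. By Eqs. (3), (14), and (17), an estimate of $\ln Z$ to within $\varepsilon n$ decides the coloring problem with bounded error. A polynomial-time estimate would place NP in BPP, which implies RP = NP. This proves (iv).

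In sum, on balanced treelike graphs of bounded degree, belief propagation is reliable at exactly those temperatures where any efficient algorithm can be, assuming RP ≠ NP. These are worst-case statements, and particular datasets may be easy well beyond $\beta_c$. Two questions remain open. We have not determined whether $\ln Z$ can be approximated efficiently up to $\beta_c$ on balanced graphs with many short cycles. For graphs with arbitrary records, the worst-case threshold for convergence to a unique fixed point lies between $4\,\mathrm{artanh}[1/(\Delta-1)]$ and $\beta_c$, but we do not know its exact value.

---

[1] G. T. Cantwell and C. Moore, Belief propagation for permutations, rankings, and partial orders, arXiv:2110.00513.

[2] A. T. Ihler, J. W. Fisher III, and A. S. Willsky, J. Mach. Learn. Res. **6**, 905 (2005).

[3] J. M. Mooij and H. J. Kappen, IEEE Trans. Inf. Theory **53**, 4422 (2007).

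[4] R. M. Karp, in *Complexity of Computer Computations* (Plenum, 1972), p. 85.

[5] K. Perrot and T. V. Pham, Ann. Comb. **19**, 373 (2015).

[6] D. Weitz, in *Proc. 38th STOC* (2006), p. 140.

[7] A. Sly, in *Proc. 51st FOCS* (2010), p. 287.

[8] A. Sly and N. Sun, Ann. Probab. **42**, 2383 (2014).

[9] A. Galanis, D. Štefankovič, and E. Vigoda, J. ACM **62**, 50 (2015).

[10] R. Pemantle and J. E. Steif, Ann. Probab. **27**, 876 (1999).

[11] T. Miao, arXiv:2611.04786.

[12] H. Huang, J. Ma, A. Shapira, B. Sudakov, and R. Yuster, arXiv:1202.2602.

[13] P. Exner, E. M. Harrell, and M. Loss, in *Mathematical Results in Quantum Mechanics* (Birkhäuser, 1999), p. 47.

[14] J. Dolbeault, M. J. Esteban, A. Laptev, and M. Loss, J. Math. Phys. **59**, 051504 (2018).

[15] P. O. Vontobel, IEEE Trans. Inf. Theory **59**, 6018 (2013).

[16] J. S. Yedidia, W. T. Freeman, and Y. Weiss, IEEE Trans. Inf. Theory **51**, 2282 (2005).

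[17] E. Petrank, Comput. Complexity **4**, 133 (1994).

[18] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, SIAM J. Comput. **32**, 172 (2002).

[19] J. Kallaugher, O. Parekh, K. Thompson, Y. Wang, and J. Yirka, Complexity classification of product state problems for local Hamiltonians, arXiv:2401.06725.

[20] S. Piddock, Quantum Max-Cut is NP hard to approximate, arXiv preprint (2025).
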